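# The Price of a Funnel: Sharp Complexity of Trust-Region Funnel and Filter Algorithms for Grey-Box Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust-region (TR) methods for grey-box optimisation accept or reject steps by means of a filter or, more recently, a funnel on the error of the reduced model. We determine what the replacement of the filter by a funnel costs. The answer depends on the exponent $\gamma>1/2$ in the switching condition common to both methods. The worst-case number of iterations that the TR funnel method needs to reach an $\epsilon$-critical point is $\Theta(\epsilon^{-\alpha})$, where $\alpha=\max\{2\gamma,\,2\gamma/(2\gamma-1)\}$. For the TR filter method it is $\Theta(\epsilon^{-2}\log(1/\epsilon))$ when $\gamma=1$ and $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$ when $\gamma>1$. The funnel is therefore strictly faster than the filter at $\gamma=1$ and polynomially slower at every larger exponent. Under an error bound, the sharp exponent for the funnel is $\alpha-2$. In particular, for every $\gamma<1$ it can converge sublinearly on a strictly convex quadratic in one variable.

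## 1. Introduction

Process models often combine explicit equations with units that can only be simulated. TR methods for such grey-box problems keep the equations and the objective exact, and replace each simulated unit by a local reduced model (RM). Every iteration calls the simulator, so the iteration count largely determines the cost of a run.

The TR filter method of Eason and Biegler [2][3], extended in [5], adapts the SQP-filter method of Fletcher et al. [4]. It compares each trial point with a stored list of objective and infeasibility values. Hameed, Chen, del Rio Chanona, Biegler and Short [1] replace this list by one number, a non-increasing bound on the RM error. Their TR funnel method follows Kiessling, Leyffer and Vanaret [7], who build on Gould and Toint [6]. The experiments in [1] show that the choice matters. On the Colville problem the funnel needs about 135 times fewer evaluations than the filter with quadratic RMs, but more than the filter with linear RMs. The convergence analyses in [1][2][7] are asymptotic and cannot compare the two mechanisms.

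Complexity bounds are known for other constrained methods. Curtis, Robinson and Samadi [8] analyse a two-phase trust-funnel algorithm designed for that purpose. Bellavia et al. [9] obtain the steepest-descent order for a trust-funnel variant that never evaluates the objective. The order $\epsilon^{-2}$ is also attained by merit-function SQP [10] and inexact restoration [11], and is the best dimension-free order even without constraints [12]. These results do not cover the acceptance rules of [1] and [2], for which we know of no earlier complexity bound.

We ask whether the funnel is as fast as the filter it replaces. Both methods classify steps by testing whether the objective decrease is at least $\delta\theta^\gamma$, where $\theta$ is the infeasibility. The exponent has been treated as a free parameter: Theorem 1 of [1] takes $\gamma\in(1/2,1)$, whereas [7] uses $\gamma=2$. Table 1 shows that it decides the comparison.

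***Table 1.*** *Worst-case iteration counts proved in this paper, with $L=\log(1/\epsilon)$.*

| Exponent | Funnel | Filter | Funnel, under an error bound |
|---|---|---|---|
| $1/2<\gamma<1$ | $\Theta(\epsilon^{-2\gamma/(2\gamma-1)})$ | the same, within a factor $L^2$ | $\epsilon^{-(2-2\gamma)/(2\gamma-1)}$, within a factor $L$ |
| $\gamma=1$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2}L)$ | $O(L^2)$ |
| $\gamma>1$ | $\Theta(\epsilon^{-2\gamma})$ | $\Theta(\epsilon^{-2}L^2)$ | $\epsilon^{-(2\gamma-2)}$, within a factor $L$ |

Section 2 states the algorithms, including a necessary correction to the printed funnel method. Section 3 gives the theorems. Section 4 proves the lower bounds and Section 5 concludes. The upper bounds are proved in Appendix A.

## 2. Trust-Region Funnel and Filter Framework

With $x=(w,y,z)$ and a black box $t:\mathbb R^m\to\mathbb R^p$, the problem is

$$\min f(x)\quad\text{s.t.}\quad x\in X:=\{x: h(x)=0,\ g(x)\le 0\},\qquad y=t(w).\tag{1}$$

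All iterates lie in $X$, and norms are Euclidean unless marked. At iteration $k$, an RM $r_k$ is built with a sampling radius $\sigma_k\in[0,\Delta_k]$, where $\Delta_k$ is the TR radius. Taylor models have $\sigma_k=0$. The TR subproblem (TRSP)

$$\min f(x)\quad\text{s.t.}\quad x\in X,\quad y=r_k(w),\quad\|x-x_k\|\le\Delta_k\tag{2}$$

gives a trial point $x_k+s_k$. The infeasibility measure is $\theta(x)=\|y-t(w)\|$, which at a trial point is the RM error. We write $(f_k,\theta_k)$ for the values at $x_k$ and $(f_k^+,\theta_k^+)$ for those at $x_k+s_k$. We also put $\ell_k=\max\{\|s_k\|,\sigma_k\}\le\Delta_k$.

The fixed parameters are $\gamma>1/2$, $\gamma_e>1$, positive numbers $\Delta_0,\phi_0,\kappa_\mu$, and numbers $\gamma_c,\delta,\tau,\kappa_f,\beta,\lambda_f,\kappa_\Delta,\mu,\eta_1,\eta_2$ in $(0,1)$ with $\eta_1\le\eta_2$.

### 2.1 Criticality and Compatibility Checks

The criticality measure $\chi_k$ is the maximum of $-\nabla f(x_k)^Tv$ subject to

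$$\nabla h(x_k)^Tv=0,\quad g(x_k)+\nabla g(x_k)^Tv\le0,\quad v_y=\nabla r_k(w_k)^Tv_w,\quad\|v\|_\infty\le1 .$$

As in [10], we measure the overall error by $e_k=\max\{\chi_k,\sqrt{\theta_k}\}$.

A *normal step* is a vector $d_k$ such that $x_k+d_k$ lies in $X$ and satisfies $y=r_k(w)$. The iteration is *compatible* if such a step is found and

$$\|d_k\|\le\kappa_\Delta\Delta_k\min\{1,\kappa_\mu\Delta_k^\mu\}.\tag{3}$$

### 2.2 Funnel and Filter Mechanisms

An accepted step is *$f$-type* if it satisfies the switching condition

$$f_k-f_k^+\ge\delta\theta_k^\gamma,\tag{4}$$

and *$\theta$-type* otherwise. Let $\mathcal U$ be the set of $\theta$-type and restoration iterations. Only these update the funnel or the filter.

**Funnel.** We assume $\theta_0\le\phi_0$. The trial point is accepted if (4) holds and $\theta_k^+\le\phi_k$, or if (4) fails and $\theta_k^+\le\tau\phi_k$. For $k\in\mathcal U$ the width becomes

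$$\phi_{k+1}=(1-\kappa_f)\theta_{k+1}+\kappa_f\phi_k .$$

**Filter.** A point is *acceptable to* a pair $(f_j,\theta_j)$ if its values satisfy

$$\theta\le\beta\theta_j\quad\text{or}\quad f\le f_j-\lambda_f\theta_j.\tag{5}$$

The filter consists of the pairs with $j\in\mathcal U$, $j<k$. As in [4], the trial point is accepted if it is acceptable to all of them and to the current pair $(f_k,\theta_k)$.

### 2.3 Algorithm

Given $\epsilon\in(0,1/3]$, iteration $k$ proceeds as follows.

1. Build $r_k$ and compute $\chi_k$. If $\chi_k\le\epsilon<\sigma_k$, set $\sigma_k=\epsilon$, rebuild $r_k$ and recompute $\chi_k$. Stop if $e_k\le\epsilon$.
2. If the iteration is incompatible, apply one or more restoration steps (see AS5). Continue until $\theta\le\tau\phi_k$ (funnel), or until the point is acceptable to the filter and to $(f_k,\theta_k)$ (filter). Call this point $x_{k+1}$, keep the radius, and end the iteration.
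3. Solve (2) and apply the acceptance test.
4. If the step is rejected, set $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_c\ell_k$.
5. If it is accepted, set $x_{k+1}=x_k+s_k$. For a $\theta$-type step put $\rho_k=1-\theta_k^+/\theta_k$. Set
$$\Delta_{k+1}=\begin{cases}\gamma_c\ell_k&\text{if $\theta$-type and }\rho_k<\eta_1,\\ \Delta_k&\text{if $\theta$-type and }\eta_1\le\rho_k<\eta_2,\\ \max\{\Delta_k,\gamma_e\|s_k\|\}&\text{otherwise.}\end{cases}$$

With $q=1-(1-\tau)(1-\kappa_f)<1$, the funnel satisfies, as in [7],

$$\theta_k\le\phi_k\ \text{ for all }k,\qquad \kappa_f\phi_k\le\phi_{k+1}\le q\phi_k\ \text{ for }k\in\mathcal U.\tag{6}$$

### 2.4 Relation to the Printed Algorithm

Condition (15) of [1] also asks $f$-type steps to satisfy $f_k-f_k^+\ge\eta\Delta_k$ for a fixed $\eta>0$. This test prevents convergence. Take $t\equiv0$ and $f=\eta w/2$ on $0\le w\le1$, and start at $(w,y)=(1,0)$. Every trial step satisfies (4) and fails the extra test, so the iterate never leaves a non-critical point.

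We therefore omit the test. The appendix of [1] works with a multiple of (4) in its place. The Armijo test of [7] compares actual with predicted decrease, and holds automatically here because (2) uses the exact objective.

There are also smaller differences from [1]. We contract the funnel after restoration, as [7] does, and describe restoration through AS5. We reduce the radius to $\gamma_c\ell_k$ instead of $\gamma_c\|s_k\|$, which is the same for Taylor models. We use the plain ratio $\rho_k$, and allow any choice of sampling radii consistent with Step 1.

## 3. Worst-Case Complexity

We assume that the following hold along the run, with one constant $M\ge1$.

**AS1** (Boundedness). $|f_k|\le M$ and $\theta_k\le M$, and $f$ is $M$-Lipschitz on $X$.

**AS2** (RM accuracy). $\theta_k^+\le M\ell_k^2$.

**AS3** (Regularity). If $\theta_k\le1/M$, a normal step is found and $\|d_k\|\le M\theta_k$.

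**AS4** (Cauchy decrease). At compatible iterations, $f(x_k+d_k)-f_k^+\ge M^{-1}\chi_k\min\{\chi_k,\Delta_k,1\}$.

**AS5** (Restoration). A restoration step maps $x\in X$ to $x'\in X$ with $\theta(x')\le\theta(x)/2$ and $\|x'-x\|\le M\theta(x)$.

AS1–AS4 are quantitative forms of the assumptions in [1]. In particular, AS2 holds if the RMs are fully linear on the sampling region and $r_k$ and $t$ have bounded second derivatives. AS5 is the usual requirement of inexact restoration [11]. It excludes failure of the restoration phase.

Let $N$ be the number of iterations plus restoration steps before termination. The *worst case* is the supremum of $N$ over all problems and runs satisfying AS1–AS5. Constants in $O$, $\Theta$, $\lesssim$ and $\asymp$ depend only on $M$ and the parameters. Upper bounds hold for every $M$. Lower bounds hold for small $\epsilon$, once $M$ exceeds a threshold depending only on the parameters. Put

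$$L=\log\frac1\epsilon,\qquad a=\min\{\gamma,1\},\qquad\nu=\frac1{2a-1},$$

$$\alpha=(1+\nu)\max\{1,\gamma\}=\max\Big\{2\gamma,\frac{2\gamma}{2\gamma-1}\Big\}.$$

Thus $\alpha$ is the larger of $2\gamma$ and its Hölder conjugate. It equals $2$ only at $\gamma=1$.

**Theorem 1** (Funnel). *For every choice of parameters, the worst case of the TR funnel method is $\Theta(\epsilon^{-\alpha})$.*

**Theorem 2** (Filter). *For every choice of parameters, the worst case of the TR filter method is $\Theta(\epsilon^{-2}L)$ if $\gamma=1$ and $\Theta(\epsilon^{-2}L^2)$ if $\gamma>1$. If $\gamma<1$, it is $\Omega(\epsilon^{-\alpha})$ and $O(\epsilon^{-\alpha}L^2)$.*

The loss incurred by the funnel persists on well-conditioned problems. We describe these by a condition of Polyak–Łojasiewicz type.

**AS6** (Error bound). For some $f^*\in[-M,M]$, all iterates satisfy $-M\theta_k\le f_k-f^*\le Me_k^2$.

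**Theorem 3** (Funnel under an error bound). *Under AS1–AS6, the TR funnel method has $N=O(\epsilon^{2-\alpha}L+L^2)$. For every $\gamma\ne1$ there is a fixed problem with one input and a strongly convex reduced objective on which, with linear RMs, AS1–AS6 hold and a suitable start gives $N\gtrsim\epsilon^{2-\alpha}$. For $\gamma<1$ the problem is quadratic and the start is independent of $\epsilon$.*

All the lower bounds count iterations with $\chi_k>\epsilon$. The theorems therefore remain true if the feasibility tolerance $\epsilon^2$ is replaced by a larger one.

## 4. Slow Examples

In every example there is no variable $z$, the objective is $\varphi(w)$ plus a linear function of $y$, and $X=W\times\mathbb R^p$ for a box $W$. The first and second derivatives of $\varphi$ and $t$ are bounded on $W$, uniformly in $\epsilon$. The RMs are Taylor models and (2) is solved globally. Both the normal step and the restoration step reset $y$ to $t(w)$.

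AS2, AS3 and AS5 are then immediate. For AS4, let $v$ attain $\chi_k$ and follow the curve $w=w_k+\xi v_w$, $y=r_k(w)$, for $0\le\xi\le1$. By (3), it is feasible for (2) when $\xi$ is at most a small multiple of $\Delta_k$. It lowers $f(x_k+d_k)$ by $\xi\chi_k-O(\xi^2)$, which gives AS4. AS1 will hold because $\theta_k$ and the reduced objective $f(w,t(w))$ are bounded in each example.

### 4.1 Prescribing a Run

Let $\gamma\ge1$. As in the slow examples of Cartis, Gould and Toint [13], we choose the iterates first and interpolate afterwards. To stay in a fixed box we place them on fractal arcs, a device that goes back to Whitney [14]. We use two classical results.

- *Assouad's theorem* [15]. For each $P>1$ there are a map $\Gamma_P$ from $\mathbb R$ to a Euclidean space and a constant $A$ such that
$$|\xi-\xi'|^{1/P}\le\|\Gamma_P(\xi)-\Gamma_P(\xi')\|\le A|\xi-\xi'|^{1/P}.$$
- *Whitney's extension theorem* [16, Chapter VI, Theorem 4]. Suppose a function on a finite subset of $\mathbb R^m$ satisfies $|T|\le2$ and $|T(w)-T(w')|\le\|w-w'\|^2$. Then it has a $C^{1,1}$ extension to $\mathbb R^m$ whose gradient vanishes on that subset and whose $C^{1,1}$ norm is bounded in terms of $m$.

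Let $A$ serve for both $P=2$ and $P=2\gamma+2$, and put $D=4A^2\epsilon^2$.

**Lemma 1** (Realisation). *There are $\theta_*\in(0,1/2]$ and a box $W\subset\mathbb R^m$, depending only on the parameters, such that the following holds for small $\epsilon$. Let $(f_k,\theta_k)_{0\le k\le n}$ be any sequence with $n\le D^{-\gamma-1}$, $|f_k|\le1$, $0\le\theta_k\le\theta_*$ and*

$$|f_k-f_{k+1}-D|\le\theta_k\qquad(k<n).\tag{7}$$

*Then there is a smooth $t:\mathbb R^m\to\mathbb R^2$ with $C^2$ norm $O(1)$ such that the problem*

$$\min y_1\quad\text{s.t.}\quad w\in W,\quad y=t(w)$$

*has points $x_0,\dots,x_n$ with these objective and infeasibility values. With second-order Taylor RMs, each $k<n$ has $\chi_k\ge2\epsilon$. For any $\Delta_k\ge\Delta_0$, the TRSP at $x_k$ is compatible and has the unique solution $x_{k+1}$.*

**Proof.** Put $F_k=f_{k+1}+D$ for $k<n$, and $F_n=f_n$. By (7), $|F_k-f_k|\le\theta_k$. Define $Z_{-1}=0$ and

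$$Z_k=Z_{k-1}\pm\sqrt{\theta_k^2-(F_k-f_k)^2},$$

choosing signs so that $|Z_k|\le\theta_*$. Set

$$\hat w_k=\Gamma_{2\gamma+2}(kD^{\gamma+1}),\qquad w_k=(\hat w_k,\Gamma_2(F_k),\Gamma_2(Z_k)),\qquad x_k=(w_k,(f_k,Z_{k-1})).$$

The $w_k$ lie in a fixed bounded set. Let $W$ contain its unit neighbourhood. For $j\ne k$,

$$\|\hat w_j-\hat w_k\|\ge\sqrt D,\qquad \max\{|F_j-F_k|,|Z_j-Z_k|\}\le\|w_j-w_k\|^2 .$$

Also $\|\hat w_{k+1}-\hat w_k\|\le A\sqrt D$. Successive values of $f_k$, $F_k$ and $Z_k$ differ by at most $\theta_*+D$. Hence $\|x_{k+1}-x_k\|\le\Delta_0$ for small $\theta_*$ and $\epsilon$.

Write $\hat w$ for the first block of $w$. Let $Q_n=0$ and, for $k<n$,

$$Q_k(w)=\frac D2\left(\frac{\|\hat w-\hat w_{k+1}\|^2}{\|\hat w_k-\hat w_{k+1}\|^2}+\frac{\|w-w_{k+1}\|^2}{\|w_k-w_{k+1}\|^2}\right)-D.$$

For $k<n$, this quadratic has minimum $-D$, attained only at $w_{k+1}$, and

$$Q_k(w_k)=0,\qquad 2\epsilon=\sqrt D/A\le\|\nabla Q_k(w_k)\|\le2\sqrt D,\qquad\|\nabla^2Q_k\|\le2 .$$

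Extend the map $w_k\mapsto(F_k,Z_k)$ by Whitney's theorem, and mollify at scale $\sqrt D$ to obtain a smooth map $T$. On the ball of radius $\sqrt D/2$ about $w_k$, the difference $(F_k+Q_k,Z_k)-T$ has size $O(D)$, gradient $O(\sqrt D)$ and Hessian $O(1)$. These open balls are disjoint.

Let $\omega$ be a smooth cutoff that equals $1$ near $0$ and is supported in the open ball of radius $1/2$. Then

$$t(w)=T(w)+\sum_{k=0}^n\omega\Big(\frac{w-w_k}{\sqrt D}\Big)\big[(F_k+Q_k(w),Z_k)-T(w)\big]$$

has $C^2$ norm $O(1)$, and its Taylor model at $w_k$ is $r_k=(F_k+Q_k,Z_k)$.

It follows that $\theta(x_k)=\theta_k$. For $k<n$, the unit steepest-descent direction of $Q_k$ gives $\chi_k\ge2\epsilon$. The unique minimiser of $y_1$ on the graph of $r_k$ is $(w_{k+1},(F_k-D,Z_k))=x_{k+1}$, which lies in the trust region. Finally, $\|d_k\|=\theta_k\le\theta_*$, so (3) holds for small $\theta_*$. ∎

It now suffices to exhibit long sequences satisfying (7) whose steps are all accepted without a reduction of the radius.

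### 4.2 Exponents $\gamma\ge1$

**Funnel.** Take $\theta_k=D$ and $f_k=-kD^\gamma$ for $k\le\lfloor D^{-\gamma}\rfloor$. Conditions (7) and (4) hold, and $D\le\phi_0$ for small $\epsilon$. Every step is therefore an accepted $f$-type step, and $N\gtrsim\epsilon^{-2\gamma}$. At each iteration, correcting the previous RM error cancels all but $D^\gamma$ of the model decrease.

**Filter.** We combine two patterns. Let $J$ be the largest integer with $J(\beta^{1-J}D)^\gamma\le D$. Then $J=1$ if $\gamma=1$, and $J\asymp L$ if $\gamma>1$.

A *crawl* from $(\bar f,0)$ visits

$$\big(\bar f-D-iD/J,\ \beta^{\,i+1-J}D\big),\qquad i=0,\dots,J-1,$$

and ends at $(\bar f-2D,0)$. Its $J+1$ steps satisfy (7) and (4), and its infeasibilities are at most $D^{1/\gamma}$.

Let $H\ge4D$ be a multiple of $2D$. A *bounce* of height $H$ from $(\bar f,0)$ makes $H/(2D)-1$ crawls, moves to $(\bar f-H+D,H)$, and returns to $(\bar f,0)$. The last two steps satisfy (7). The first of them is $f$-type. The second is $\theta$-type with $\rho_k=1$, and puts $(\bar f-H+D,H)$ in the filter.

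None of these steps reduces the radius. Each is acceptable to the current pair, since it either starts at $\theta=0$ and lowers $f$, or multiplies $\theta$ by at most $\beta$.

Let $B=\lceil1/\beta\rceil$. Let $H_0$ be the least multiple of $2D$ that is at least $4D^{1/\gamma}$, and put $H_i=B^iH_0$. A *block of order $0$* consists of $H_0/D$ crawls. A *block of order $i\ge1$* is a bounce of height $H_i$ followed by $B$ blocks of order $i-1$. By induction, a block of order $i$ that starts at $(\bar f,0)$ ends at $(\bar f-2H_i,0)$. Throughout the block, $\bar f-2H_i\le f\le\bar f$ and $\theta\le H_i$.

Use one block of order $I$ starting at $(0,0)$, where $I$ is maximal with $H_I\le\theta_*$. Then $I\asymp L$ and $H_I\asymp1$.

Consider the filter entry made by the opening bounce of any block of order $i$, starting at level $\bar f$. Later points in that block have $\theta\le H_{i-1}\le\beta H_i$. Points after that block have

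$$f\le\bar f-2H_i\le(\bar f-H_i+D)-\lambda_fH_i .$$

Thus (5) always holds, and every step is accepted.

For each $1\le i\le I$ there are $B^{I-i}$ bounces of height $H_i$, each containing at least $H_i/(4D)$ crawls. Therefore

$$N\ge\frac{(J+1)\,I\,H_I}{4D}\gtrsim JL\,\epsilon^{-2}.$$

The total length is $O(L^2/D)$, so Lemma 1 applies. This proves the lower bounds of Theorems 1 and 2 for $\gamma\ge1$, on a fixed box of fixed dimension.

### 4.3 Exponents $\gamma<1$

We use one input, a linear objective and linear RMs, with $\|t'\|\le1$ and $\theta_0=0$. Let $\xi_k$ be the length of the $w$-component of $s_k$. Suppose that $\chi_k>0$ and that the end of $W$ in the descent direction is more than $\Delta_k$ away. Then $s_k=d_k\pm\xi_k(1,t'(w_k))$ reaches the TR boundary, and (3) gives

$$\|s_k\|=\Delta_k,\qquad(1-\kappa_\Delta)\Delta_k/\sqrt2\le\xi_k\le\Delta_k.\tag{8}$$

Call an $f$-type step $k$ *regular* if it follows an accepted step $j$ with only rejections, if any, in between. In that case

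$$\theta_k=\theta_j^+,\qquad\xi_k\le\gamma_e\Delta_j\lesssim\xi_j.\tag{9}$$

**Funnel.** Take $W=[0,1/\epsilon]$, $f=-2\epsilon w$, $t(w)=(\cos w,\sin w)$ and $w_0=0$. Then

$$\theta_k^+=\|(1-\cos\xi_k,\ \xi_k-\sin\xi_k)\|.$$

Accepted steps have $\xi_k\le\phi_0+1$, and hence $\theta_k^+\gtrsim\xi_k^2$. The radii are consequently bounded. For small $\epsilon$, (8) holds and $\chi_k=2\epsilon$ as long as $w_k\le1/(2\epsilon)$.

For a regular step, (4) and (9) give $2\epsilon\xi_k\ge\delta\theta_k^\gamma\gtrsim\xi_k^{2\gamma}$, so $\xi_k\lesssim\epsilon^\nu$. There are at most $1+|\mathcal U|=O(L)$ other accepted steps, by Lemma 5, and they cover a distance $O(L)$. Thus $N\gtrsim\epsilon^{-1-\nu}=\epsilon^{-\alpha}$.

**Filter.** Keep $W$, $f$ and $w_0$. We construct a scalar $t$ that is constant near each iterate, joining successive values by a rescaled smooth step function. Then $\theta_{k+1}=|t(w_{k+1})-t(w_k)|$. By (8), we may choose it to be any number that is both $O(\Delta_k^2)$ and $o(\Delta_k)$, while keeping $t''$ bounded and $|t'|\le1$.

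Fix $j$ with $\gamma_e^2\gamma_c^j\le1/2$. At an iterate with $\theta_k=0$, choose $\theta_{k+1}=0$ if $\Delta_k\le\epsilon^\nu$. Otherwise run the cycle

$$\theta_{k+1}=\dots=\theta_{k+j+1}=\vartheta:=(3\epsilon\gamma_e\Delta_k/\delta)^{1/\gamma},\qquad\theta_{k+j+2}=0 .$$

Provided they are accepted, the first step is $f$-type, the next $j$ are $\theta$-type with $\rho=0$, and the last is $\theta$-type with $\rho=1$. All radii in the cycle are comparable to $\Delta_k$, and the cycle multiplies the radius by at most $1/2$. In particular, the radii stay bounded.

Since $\epsilon<\Delta_k^{2\gamma-1}$, we have $\vartheta\lesssim\Delta_k^2$. Since $\gamma<1$, we also have $\vartheta=o(\epsilon\Delta_k)$ as $\epsilon\to0$. So these choices are allowed. Together the two bounds give $\vartheta\lesssim\epsilon^{1-\mu}\Delta_k^{1+\mu}$, which implies (3). By (8), every step lowers $f$ by at least the current infeasibility. It is therefore acceptable to the current pair and to all earlier ones.

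After a distance $O(1)$, the radius remains $O(\epsilon^\nu)$. We continue until $w_k>1/(2\epsilon)$ and $\theta_k=0$, and extend $t$ as a constant. Again $N\gtrsim\epsilon^{-\alpha}$. This completes the lower bounds of Theorems 1 and 2.

### 4.4 Strongly Convex Problems

We now prove the lower bounds of Theorem 3, using linear RMs and $\theta_0=0$. In both examples $\chi_k\gtrsim|w_k|$. Also $f_k$ is within $\theta_k$ of the reduced objective, which is comparable to $w_k^2$. So AS6 holds with $f^*=0$.

**The case $\gamma>1$.** Take

$$W=[-1,1],\qquad f=w^2/2+y,\qquad t(w)=w^2/2+3^\gamma|w|^{2\gamma},\qquad w_0=\epsilon .$$

Consider the iterations before $|w_k|$ exceeds $2\epsilon$. For small $\epsilon$ they are compatible, the TR constraint is inactive, and the trial points lie inside the funnel. The TRSP gives $w_{k+1}=-t'(w_k)$, so

$$|w_{k+1}|=|w_k|+2\gamma3^\gamma|w_k|^{2\gamma-1},\qquad f_{k+1}=-\Psi(|w_k|),$$

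where $\Psi(\xi)=\xi t'(\xi)-t(\xi)+t'(\xi)^2/2$. For $\xi\ge0$ we have $\Psi'(\xi)=t''(\xi)(\xi+t'(\xi))\ge2\xi$. Hence, for $k\ge1$,

$$f_k-f_{k+1}\ge4\gamma3^\gamma|w_{k-1}|^{2\gamma},\qquad\theta_k=(2+o(1))w_{k-1}^2\le3w_{k-1}^2 .$$

Thus (4) holds, as it also does at $k=0$, and all these steps are accepted as $f$-type. The iterates oscillate slowly away from the minimiser, with $\chi_k\ge2\epsilon$. Doubling $|w_k|$ takes $\Omega(\epsilon^{2-2\gamma})=\Omega(\epsilon^{2-\alpha})$ iterations.

**The case $\gamma<1$.** Take

$$W=[-R,R],\qquad f=\lambda y,\qquad t(w)=w^2/(2R),\qquad w_0=R.$$

We choose a small $\zeta\le1/4$, then a large $R$, and then a small $\lambda>0$, all depending only on the parameters.

Put $\psi_k=\sqrt{2R\phi_k}$. Since $\theta_k^+=\xi_k^2/(2R)$, accepted steps have $\xi_k\le\psi_k$ and rejected steps have $\xi_k>\sqrt\tau\,\psi_k$. Accepted steps also have $\|s_k\|\le\phi_0+\sqrt2\psi_0$. For large $R$, therefore, $\psi_0\le\zeta R$ and all radii are less than $R$. So (8) holds while $w_k>0$.

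Convexity gives $y_k\le t(w_k)$, and hence $f_k-f_k^+\le\lambda w_k\xi_k/R$. By (4) and (9), regular steps satisfy $\xi_k^{2\gamma-1}\le C(R)\lambda w_k$. We choose $\lambda$ so that

$$\xi_k\le\zeta^2R\,(w_k/R)^\nu\le\zeta^2w_k\qquad\text{for regular steps.}\tag{10}$$

A *phase* starts at an iterate with $w_k=\bar w>0$ and $\psi_k\le\zeta\bar w$. It ends at the first iterate with $w\le\bar w/2$. That iterate has $w\ge\bar w/4$. An *epoch* is a maximal block of iterations with the same funnel width.

Each epoch has at most two accepted steps that are not regular. By (6), such steps cover at most $2\zeta\bar w/(1-\sqrt q)\le\bar w/4$ during a phase. Regular steps therefore cover at least $\bar w/4$. By (10), there are $\Omega(\bar w^{1-\nu})$ of them.

We claim that $\psi\le\zeta\bar w/4$ at the end of the phase. Suppose not. Then every rejection in the phase leaves a radius of at least $\gamma_c\sqrt\tau\,\zeta\bar w/4$. For small $\zeta$, (8) and (10) show that the step directly after it is too long to be regular.

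Within the phase, the regular steps of an epoch are therefore consecutive iterations. Each multiplies the radius by $\gamma_e$, so by (8) their total length is at most a constant times the value of $\psi$ in that epoch. Summing over epochs with (6), regular steps cover at most $C\zeta\bar w$, where $C$ is independent of $\zeta$, $R$ and $\lambda$. For small $\zeta$ this is less than $\bar w/4$, a contradiction.

The end of each phase thus starts another. Since $\chi_k=\lambda w_k/R$, a whole phase with $4R\epsilon/\lambda<\bar w\le16R\epsilon/\lambda$ precedes termination. Hence $N\gtrsim\epsilon^{1-\nu}=\epsilon^{2-\alpha}$. The iterates do not depend on $\epsilon$, so this single run satisfies

$$w_k\gtrsim k^{-(2\gamma-1)/(2-2\gamma)}\qquad(k\ge1).$$

## 5. Conclusions and Recommendations

The two mechanisms control different things. The funnel contracts geometrically, so the total increase of the objective along a run is $O(1)$. The filter allows an increase of order one at each of about $L$ scales of infeasibility, which explains its first logarithm. On the other hand, the filter tests every step against the current pair with a margin linear in $\theta_k$. In the funnel method, only (4) forces progress at $f$-type steps. For $\gamma>1$ it accepts steps that achieve almost nothing. For $\gamma<1$ it classifies useful steps as $\theta$-type, and the funnel narrows too early.

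On worst-case grounds we recommend $\gamma=1$. It makes the funnel faster than the filter with any exponent $\gamma>1/2$. It is also the only choice that guarantees a polylogarithmic count for the funnel under an error bound. At $\gamma=2$, by contrast, the funnel needs $\Theta(\epsilon^{-4})$ iterations against $\Theta(\epsilon^{-2}L^2)$ for the filter.

We have not tested this recommendation on process models. The logarithmic gaps in Theorem 3, and in Theorem 2 for $\gamma<1$, remain open. So does the question of whether the examples of Section 4.3 can be placed in a box independent of $\epsilon$.

## Appendix A: Upper Bounds

Every iteration considered here has passed Step 1 without stopping, so $e_k>\epsilon$. Sums and counts refer to an arbitrary finite initial segment of the run. Our bounds do not depend on the segment, and so they also prove termination.

### Estimates for One Iteration

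**Lemma 2** (Change in the objective).

*(i) We have $f_{k+1}\le f_k$ for $k\notin\mathcal U$, and $f_{k+1}\le f_k+2M^2\theta_k$ for $k\in\mathcal U$.*

*(ii) Let $k$ be compatible, $0<\Delta\le u\le\min\{e_k,1\}$ and $\Delta\le\Delta_k$. Then*

$$\theta_k>\frac{u\Delta}{2M^3}\qquad\text{or}\qquad f_k-f_k^+\ge\frac{u\Delta}{2M}.\tag{A1}$$

*If $k$ is $f$-type, then $f_k-f_{k+1}\gtrsim(u\Delta)^{\max\{1,\gamma\}}$.*

**Proof.** If $k$ is compatible and $\theta_k\le1/M$, then AS1, AS3 and AS4 give

$$f_k-f_k^+\ge M^{-1}\chi_k\min\{\chi_k,\Delta_k,1\}-M^2\theta_k.\tag{A2}$$

For $k\notin\mathcal U$, the step is rejected or satisfies (4), so $f$ does not increase. For a $\theta$-type step, use (A2) if $\theta_k\le1/M$. Otherwise use $f_{k+1}-f_k\le2M\le2M^2\theta_k$. By AS5, a restoration phase moves the point by at most $2M\theta_k$. This proves (i).

If $\theta_k\le u\Delta/(2M^3)$, then $\theta_k\le1/M$ and $\sqrt{\theta_k}<u$. Hence $\chi_k\ge u$, and (A2) gives (A1). The last assertion follows from (A1) and (4). ∎

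Put

$$b=\min\{1-\eta_1,\beta,\tau\kappa_f\},\qquad K=2M\max\{1/(b\gamma_c^2),\ 1/\Delta_0^2\}.$$

**Lemma 3** (Small infeasibility prevents an update). *There is a constant $c>0$, with $c\le\min\{1,\Delta_0\}$ and $Kc^2\le\min\{\phi_0,1/M\}$, such that the following holds. If*

$$0<u\le\min\{e_k,1\},\qquad0<\Delta\le\min\{\Delta_k,cu^\nu\},\qquad\theta_k<K\Delta^2,$$

*then $k$ is compatible and $f_k-f_k^+\ge(K\Delta^2)^a$. In particular, $k\notin\mathcal U$ and the trial point is acceptable to $(f_k,\theta_k)$.*

**Proof.** We have $\theta_k<K\Delta^2\le1/M$, so $\|d_k\|\le MK\Delta^2$ by AS3. Since $\Delta\le\min\{c,\Delta_k\}$ and $\mu<1$, this implies (3) for small $c$.

Next, $u\ge(\Delta/c)^{2a-1}$ and $2a>1$. For small $c$,

$$u\Delta\ge c^{1-2a}\Delta^{2a}\ge2M^3(K\Delta^2)^a\ge2M^3\theta_k .$$

As $\Delta\le u$, (A1) yields $f_k-f_k^+\ge(K\Delta^2)^a\ge\max\{\theta_k,\theta_k^\gamma\}$. This gives (4), and (5) for the current pair. ∎

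### Estimates for a Run

Set $\underline\Delta=c\epsilon^\nu$ and $\underline\theta=K\underline\Delta^2$.

**Lemma 4** (Lower bounds on the radius and the width). *In both methods, every radius is at least $\underline\Delta$, and $\theta_k\ge\underline\theta$ for every $k\in\mathcal U$. Every funnel width is at least $\kappa_f\underline\theta$.*

**Proof.** We have $\Delta_0\ge\underline\Delta$. Suppose that $\Delta_j\ge\underline\Delta$ for all $j\le k$. Lemma 3, with $u=\epsilon$ and $\Delta=\underline\Delta$, shows that $\theta_j\ge\underline\theta$ for $j\in\mathcal U$, $j\le k$. By (6) and $\phi_0\ge\underline\theta$, the widths up to $\phi_{k+1}$ are at least $\kappa_f\underline\theta$.

If iteration $k$ reduces the radius, then $\Delta_{k+1}=\gamma_c\ell_k$, and there are three possibilities.

- The step is $\theta$-type with $\rho_k<\eta_1$. Then $\theta_k^+>(1-\eta_1)\theta_k\ge b\underline\theta$.
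- The funnel rejects the step. Then $\theta_k^+>\tau\phi_k\ge b\underline\theta$.
- The filter rejects the step because of a pair $(f_j,\theta_j)$. Then $\theta_j\ge\underline\theta$, by Lemma 3 if $j=k$ and because $j\in\mathcal U$ otherwise. So $\theta_k^+>\beta\theta_j\ge b\underline\theta$.

In each case, AS2 gives $\Delta_{k+1}^2\ge\gamma_c^2bK\underline\Delta^2/M\ge\underline\Delta^2$. ∎

Define

$$S=\sum_{k\in\mathcal U}\theta_k,\qquad V=\sum_k\max\{f_k-f_{k+1},0\}.$$

**Lemma 5** (Total variation). *For the funnel, $|\mathcal U|=O(L)$ and $S,V=O(1)$. For the filter, $S,V=O(L)$. In both methods, a segment with $N_a$ accepted steps has $O(N_a+L)$ rejections.*

**Proof.** By AS1 and Lemma 2(i), $V\le2M+2M^2S$.

For the funnel, (6) gives $S\le\phi_0/(1-q)$. With Lemma 4 it also gives $|\mathcal U|=O(L)$.

For the filter, Lemma 4 places the values $\theta_k$, $k\in\mathcal U$, in $O(L)$ bands of the form $(\beta^{i+1}M,\beta^iM]$. Let $j<k$ belong to $\mathcal U$ and to the same band. The point $x_k$ is acceptable to $(f_j,\theta_j)$, and $\theta_k>\beta\theta_j$. Hence $f_k\le f_j-\lambda_f\theta_j$. Summing over successive members, each band contributes at most $2M/\lambda_f+M$ to $S$.

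Finally, if there are $N_r$ rejections, then $\underline\Delta\le\Delta_0\gamma_e^{N_a}\gamma_c^{N_r}$. ∎

### Proofs of the Upper Bounds

**Proof for Theorem 1.** Apply Lemma 2(ii) with $u=\epsilon$ and $\Delta=\underline\Delta$. Each $f$-type step lowers $f$ by $\Omega(\epsilon^\alpha)$. Since $V=O(1)$, there are $O(\epsilon^{-\alpha})$ such steps. There are $O(L)$ iterations in $\mathcal U$. Each restoration phase takes $O(1)$ steps, because $\theta_k\le\phi_k$. Lemma 5 bounds the rejections. ∎

**Proof for Theorem 2.** First let $\gamma\ge1$, so that $\underline\theta\asymp\epsilon^2$. By Lemma 4, a restoration phase ends at the latest when $\theta\le\beta\underline\theta$. From $x_k$ it therefore takes at most

$$1+\log_2\frac{\theta_k}{\beta\underline\theta}=O(\theta_k/\underline\theta)$$

steps. So the iterations in $\mathcal U$ and the restoration steps together number $O(S/\underline\theta)=O(\epsilon^{-2}L)$.

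Call an $f$-type step *weak* if it lowers $f$ by less than $\lambda_f\underline\theta$. There are $O(V/\underline\theta)=O(\epsilon^{-2}L)$ other $f$-type steps. At a weak step, Lemma 3 and (4) give

$$\underline\theta\le\theta_k\le(\underline\theta/\delta)^{1/\gamma}.$$

Acceptability to the current pair then forces $\theta_{k+1}\le\beta\theta_k$. A string of weak steps interrupted only by rejections thus has length $O(1+(1-1/\gamma)L)$. There are $O(\epsilon^{-2}L)$ maximal strings. Adding the rejections gives both bounds for $\gamma\ge1$.

Now let $\gamma<1$, so that $\epsilon\underline\Delta\asymp\epsilon^\alpha$. By Lemma 2(ii), each accepted step contributes $\Omega(\epsilon^\alpha)$ to $S+V$. So there are $O(\epsilon^{-\alpha}L)$ accepted steps. Each restoration step starts with $\theta\ge\beta\underline\theta$ and at least halves $\theta$. Hence any stretch without an accepted step contains $O(L)$ restoration steps. With Lemma 5, $N=O(\epsilon^{-\alpha}L^2)$. ∎

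**Proof for Theorem 3.** Put $G_k=f_k-f^*$ and $\bar e_k=\min\{e_k,1\}$. Then $|G_k|\le2M$ and $G_k\le2M\bar e_k^2$. We first show that

$$\theta_k<K\Delta_k^2\qquad\text{for all }k.\tag{A3}$$

This holds at $k=0$ by the choice of $K$, and restoration preserves it. After an accepted step, $\theta_{k+1}\le M\ell_k^2\le M\Delta_{k+1}^2/\gamma_c^2$. After a rejection,

$$\theta_{k+1}\le\phi_{k+1}=\phi_k<\theta_k^+/\tau\le K\Delta_{k+1}^2.\tag{A4}$$

This proves (A3).

Next we show that, for a constant $C$,

$$G_k\le C\min\{\phi_k,K\Delta_k^2\}^{1/\nu}\qquad\text{for all }k.\tag{A5}$$

This holds at $k=0$ for large $C$. It is preserved by $f$-type steps, and by rejections because of (A4).

Let $k\in\mathcal U$. Apply Lemma 3 with $u=\bar e_k$ and $\Delta=\min\{\Delta_k,c\bar e_k^\nu\}$. In view of (A3), we must have $\theta_k\ge Kc^2\bar e_k^{2\nu}$. Lemma 2(i) then gives

$$G_{k+1}\lesssim\bar e_k^2+\theta_k\lesssim\theta_k^{1/\nu}.$$

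Moreover, $\phi_{k+1}\ge\kappa_f\theta_k$ and $K\Delta_{k+1}^2\ge\theta_k$. The last inequality follows from (A3) if the radius is not reduced, and from $M\ell_k^2\ge\theta_k^+>(1-\eta_1)\theta_k$ if it is. So (A5) holds at $k+1$, with a constant that does not depend on earlier iterations.

Let $\bar G_k=\max\{|G_k|,\epsilon^2\}$. We claim that every $f$-type step satisfies

$$f_k-f_{k+1}\gtrsim\bar G_k^{\alpha/2}.\tag{A6}$$

If $G_k\ge-\epsilon^2$, then $\bar e_k\gtrsim\bar G_k^{1/2}$, and $\Delta_k\gtrsim\bar G_k^{\nu/2}$ by (A5) and Lemma 4. We apply Lemma 2(ii) with $u\asymp\bar G_k^{1/2}$ and $\Delta\asymp\bar G_k^{\nu/2}$. If $G_k<-\epsilon^2$, then $\theta_k\ge\bar G_k/M$ by AS6. In this case (A6) follows from (4), since $\gamma\le\alpha/2$ and $\bar G_k\le2M$.

Between iterations in $\mathcal U$, the sequence $G_k$ is non-increasing. Cover its range by $[-\epsilon^2,\epsilon^2]$ and the $O(L)$ intervals $\pm(2^i\epsilon^2,2^{i+1}\epsilon^2]$, $i\ge0$. By (A6), the number of $f$-type steps that start in an interval of index $i$ is $O(1+(2^i\epsilon^2)^{1-\alpha/2})$. The bound for $i=0$ also serves for the central interval. Each stretch therefore has $O(\epsilon^{2-\alpha}+L)$ such steps.

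By Lemma 5 there are $O(L)$ stretches. The remaining iterations are counted as in the proof for Theorem 1. ∎

## References

[1] G. Hameed, T. Chen, A. del Rio Chanona, L. T. Biegler, M. Short. A trust-region funnel algorithm for grey-box optimisation. arXiv:2511.18998, 2025.

[2] J. P. Eason, L. T. Biegler. A trust region filter method for glass box/black box optimization. *AIChE J.* 62, 2016.

[3] J. P. Eason, L. T. Biegler. Advanced trust region optimization strategies for glass box/black box models. *AIChE J.* 64, 2018.

[4] R. Fletcher, N. I. M. Gould, S. Leyffer, Ph. L. Toint, A. Wächter. Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming. *SIAM J. Optim.* 13, 2002.

[5] G. Hameed, T. Chen, A. del Rio Chanona, L. T. Biegler, M. Short. Trust-region filter algorithms utilising Hessian information for grey-box optimisation. arXiv:2509.01651, 2025.

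[6] N. I. M. Gould, Ph. L. Toint. Nonlinear programming without a penalty function or a filter. *Math. Program.* 122, 2010.

[7] D. Kiessling, S. Leyffer, C. Vanaret. A unified funnel restoration SQP algorithm. arXiv:2409.09208, 2024.

[8] F. E. Curtis, D. P. Robinson, M. Samadi. Complexity analysis of a trust funnel algorithm for equality constrained optimization. *SIAM J. Optim.* 28, 2018.

[9] S. Bellavia, S. Gratton, B. Morini, Ph. L. Toint. An objective-function-free algorithm for general smooth constrained optimization. arXiv:2602.11770, 2026.

[10] F. E. Curtis, M. J. O'Neill, D. P. Robinson. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. arXiv:2112.14799.

[11] L. F. Bueno, J. M. Martínez. On the complexity of an inexact restoration method for constrained optimization. *SIAM J. Optim.* 30, 2020.

[12] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

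[13] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.

[14] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[15] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.
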